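\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title{Consensus Planning with Linear Programming Agents:\\ Trading Breakpoints for Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Many planning systems are linear programs and cannot accept the quadratic term on which proximal coordination relies. They can accept new costs and bounds on the $n$ shared variables, or more generally a separable convex penalty with $p$ linear pieces per variable, and they return reduced costs along with their plan. We study how many rounds of coordination this interface requires. We give a protocol that coordinates such agents with primal, dual, and proximal agents, using one linear program per such agent per round. For one such agent and one proximal agent of condition number $\kappa$, it reaches relative accuracy $\delta$ in $O(n^{1/(2p)}\sqrt\kappa\log(1/\delta))$ rounds, whatever the constraints of the linear program. Our main result is a matching lower bound. For every $p\ge2$, no deterministic coordinator improves on this count by more than an absolute constant factor, however it adapts its breakpoints and slopes, provided that $n^{1/(2p)}$ exceeds an absolute constant and the count is at most $n^{1/3}$. For merely convex costs and a fixed number of agents, the error after $K$ rounds is $O(n^{1/(2p)}/K)$, which is optimal in the corresponding range. When only costs and bounds can be changed ($p=1$), one proximal step to constant accuracy takes $O(\sqrt n)$ linear programs, and a deterministic coordinator needs $\Omega(n^{1/3})$.
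\end{abstract}

\section{Introduction}

\paragraph{Consensus Planning.}
In consensus planning, a few large systems, called agents, must agree on a plan in $\R^n$ that minimizes their total cost. A coordinator queries them through whatever interface they offer, and queries are the main expense. Maggiar, Dicker, and Mahoney \cite{mdm} showed that one algorithm can serve any mix of primal agents (which return gradients), dual agents (which respond to prices), and proximal agents (which also accept a quadratic penalty).

\paragraph{Problem.}
The first example in \cite{mdm} of a system that cannot be made proximal is a large linear program (LP). This example lies outside their theorems, which need dual agents to be strongly convex and primal agents to be smooth. The value function of an LP is in general neither.

An LP does offer more than a dual interface. Its variable bounds can be edited, a variable can be split into a few copies with different costs, and its solver reports reduced costs. The coordinator can therefore impose a piecewise-linear penalty. With many pieces this imitates a quadratic, but it also enlarges an already large model. We ask for the exchange rate: with $p$ pieces per variable, how many LP solves is one proximal step worth?

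\paragraph{Main contributions.}
For $p\ge2$ and deterministic coordinators the answer is of order $n^{1/(2p)}$, and this factor multiplies the other costs of coordination.
\begin{itemize}
\item We give a single-loop protocol for any mix of LP, primal, dual, and proximal agents. With a fixed number of LP agents, its ergodic error after $K$ rounds is $O(n^{1/(2p)}/K)$ (Theorem~\ref{thm:sub}). With one LP agent and smooth, strongly convex partners, it converges linearly (Theorem~\ref{thm:lin}). Neither rate involves a diameter or a condition measure of the LP.
\item We prove a lower bound for all deterministic coordinators (Theorem~\ref{thm:lower}). For one LP agent and one proximal agent of condition number $\kappa$, the number of rounds needed for relative accuracy $\delta\le1/2$ is
\[
\Theta\bigl(n^{1/(2p)}\sqrt{\kappa}\,\log(1/\delta)\bigr)
\]
whenever $p\ge2$, $n^{1/(2p)}$ exceeds an absolute constant, and the displayed quantity is at most $n^{1/3}$. The hidden constants do not depend on $p$. The sublinear rate is also optimal in the corresponding range (Corollary~\ref{cor:opt}).
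\end{itemize}
For $p=1$ our bounds do not match: the exponent of $n$ lies between $1/3$ and $1/2$.

\section{Background}

\subsection{Consensus Problem}

Each agent $i$ in a finite set $\mathcal M$ has a closed proper convex cost $g_i:\R^n\to\R\cup\{+\infty\}$, in which its private variables have been minimized out. The problem is
\[
\min_z\ \sum_{i\in\mathcal M}g_i(z).
\]
A plan $z^*$ and prices $\lambda_i^*$ form a \emph{solution} if $\lambda_i^*\in\partial g_i(z^*)$ for all $i$ and $\sum_i\lambda_i^*=0$. For a subspace $H$, we write $\Pi_H$ for the orthogonal projection onto $H$ and $B_H$ for its Euclidean unit ball.

\subsection{Agents}

The first three types are those of \cite{mdm}.
\begin{description}
\item[Primal Agents:] $\nabla g_i$ is $\beta_i$-Lipschitz, and the agent evaluates it.
\item[Dual Agents:] $g_i$ is $\mu_i$-strongly convex, and the agent evaluates $\nabla g_i^*(\lambda)=\arg\min_x g_i(x)-\lambda^Tx$.
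\item[Proximal Agents:] The agent evaluates $\arg\min_x g_i(x)-\lambda^Tx+\frac\rho2\|x-z\|^2$.
\end{description}

\begin{definition}[LP Agents]\label{def:lp}
A \emph{$p$-penalty} is a function $\phi(x)=\sum_{j=1}^n\phi_j(x_j)$ in which each $\phi_j$ is closed and convex, has a nonempty closed interval as its domain, and has at most $p$ affine pieces there. An \emph{LP agent} with cost $g$ receives a $p$-penalty and returns one of the following:
\begin{itemize}
\item a \emph{plan} $x$ with a vector $s\in\partial g(x)$ such that $-s\in\partial\phi(x)$, so that $x$ minimizes $g+\phi$;
\item a \emph{certificate}, which is a unit vector $\nu$ with $\nu^Ty\ge\nu^Ty'$ for all $y\in\dom g$ and $y'\in\dom\phi$.
\end{itemize}
\end{definition}

If $g$ is the value function of an LP, so is $\min(g+\phi)$: each shared variable is written as a sum of at most $p$ copies with their own costs and bounds. The vector $s$ is read from the reduced costs, and $\nu$ from a Farkas certificate of infeasibility.

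Our upper bounds do not need $g$ to be polyhedral. Their penalties have a compact box with nonempty interior as domain. A plan exists if this interior meets $\dom g$, and a certificate exists otherwise.

\subsection{Previous Work}

Solving nonlinear problems through such LPs is an old idea. The case $p=1$ is successive linear programming with move limits \cite{gs}, and $p=2$ is two-segment separable programming \cite{meyer}. Piecewise-linear proximal terms are used in progressive hedging software \cite{pysp}. Hochbaum and Shanthikumar \cite{hs} reduce separable convex optimization to logarithmically many LPs, with a number of pieces that depends on $n$ and on the subdeterminants of the constraint matrix. If arbitrary rows and columns can be added, the polyhedral approximations of \cite{btn} reduce a proximal step to a single LP. That is a stronger interface than ours.

With prices alone, dimension-free rates are sublinear even for strongly convex objectives \cite{jaggi,lan}, and the linear rates of conditional gradient methods depend on the geometry of the polytope \cite{gh,lj}. Linear minimization over Euclidean balls avoids this dependence \cite{rgl}, but is not an LP. A box query is a local linear oracle in the sense of Garber and Hazan \cite{gh}, with parameter $\sqrt n$. Their analysis then gives $O(n\log(1/\delta))$ queries for a projection. Using reduced costs, we obtain $O(\sqrt n\log(1/\delta))$.

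Our update is a separating hyperplane step as in \cite{ss,es}, and the two-call treatment of smooth agents comes from \cite{je}. Nonquadratic kernels for such steps appear in \cite{bc}. What we add is the choice of penalty and its quantitative analysis.

The lower bound uses a resisting oracle \cite{ny}. The vertices of its polytope consist of a shared prefix and a private orthogonal direction, a pattern also found in Garber's lower bounds for sparse projection oracles \cite{garber}. The new difficulty is that the coordinator chooses the geometry of each query. We handle it with a distortion bound for sections and projections of arbitrary piecewise-linear sublevel sets, proved using Lewis's change of density \cite{lewis}.

\subsection{Motivating Examples}

For a minimum-cost flow agent, $p=1$ means editing arc costs and capacities, and general $p$ means using $p$ parallel arcs. The agent keeps its network solver. For a buying agent, $p$ is the number of price tiers per product. In such settings $n$ counts arcs or products and can be very large, while $p$ is small.

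\section{Algorithm}

\subsection{Derivation}

Suppose that an agent is queried at a consensus plan $z$ and price $\lambda$, and produces $s\in\partial g(x)$. Put $d=x-z$ and $t=\lambda-s$. Monotonicity of subgradients gives a halfspace containing the solutions, with depth $d^Tt$ and a normal built from $(d,t)$. For a proximal agent with $\rho=1$ we have $t=d$, so the normal is short compared with the depth. For an LP agent, each $(d_j,t_j)$ lies on a staircase of our choice, which should stay near the diagonal.

At a depth of order $\eps$, only coordinates with magnitude between about $\sqrt{\eps/n}$ and $\sqrt\eps$ matter. We cover this range by a single geometric sequence whose terms serve \emph{alternately} as breakpoints and slopes.

Let $\mathcal L\ne\emptyset$ be the set of LP agents, $N=n|\mathcal L|$, and $T=N^{1/(2p)}$. For $\eps>0$ put
\[
a_0=0,\qquad a_{\pm l}=\pm\sqrt\eps\;T^{\,l-p-1/2}\quad(l=1,\dots,p).
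\]
Let $h_\eps$ be the continuous function on $[a_{-p},a_p]$ with $h_\eps(0)=0$ and slope $a_l$ on $[a_{l-1},a_{l+1}]$ for $l=-p+1,-p+3,\dots,p-1$. Set $h_\eps=+\infty$ elsewhere. It is convex and has $p$ pieces. For $p=1$ it is the move limit $|u|\le\sqrt\eps N^{-1/4}$.

\begin{lemma}\label{lem:stair}
If $u,v\in\R^N$ satisfy $v_j\in\partial h_\eps(u_j)$ for all $j$, then $u^Tv\ge0$ and
\[
\|u\|^2+\|v\|^2\le T(\eps+u^Tv)^2/\eps .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:stair}.\end{proof}

\subsection{Formulation}\label{sec:alg}

Fix weights $\rho_i>0$ and let $\rho=\sum_i\rho_i$. The state is $w=(z,(\lambda_i)_i)$ with $\sum_i\lambda_i=0$. Round $k=0,1,\dots$ of the \emph{staircase protocol} has a scale $\eps_k>0$ and proceeds as follows.
\begin{description}
\item[Agent Updates:] Obtain $s_i^k\in\partial g_i(x_i^k)$ from all agents in parallel.
\begin{description}
\item[Primal:] $x_i^k=z^k+(\lambda_i^k-\nabla g_i(z^k))/\rho_i$ and $s_i^k=\nabla g_i(x_i^k)$.
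\item[Dual:] $s_i^k=\lambda_i^k+\rho_i(z^k-\nabla g_i^*(\lambda_i^k))$ and $x_i^k=\nabla g_i^*(s_i^k)$.
\item[Proximal:] $x_i^k$ is the response to $(\lambda_i^k,z^k,\rho_i)$, and $s_i^k=\lambda_i^k+\rho_i(z^k-x_i^k)$.
\item[LP:] Submit $\phi(x)=-(\lambda_i^k)^Tx+\sum_jh_{\eps_k}\bigl(\sqrt{\rho_i}\,(x_j-z_j^k)\bigr)$.
\end{description}
\item[Feasibility Update:] If some agent returns a certificate $\nu$, keep the prices, set $\gamma_k=0$, and end the round with
\[
z^{k+1}=z^k+\sqrt{\frac{\eps_k}{(T+1)\rho}}\;\nu .
\]
\item[Consensus and Price Updates:] Otherwise compute
\[
S_k=\sum_i(x_i^k-z^k)^T(\lambda_i^k-s_i^k),\qquad
\gamma_k=\frac{\eps_k}{(T+1)(\eps_k+S_k)},\qquad
\bar x^k=\frac1\rho\sum_i\rho_ix_i^k,
\]
and set
\[
z^{k+1}=z^k-\frac{\gamma_k}{\rho}\sum_is_i^k,\qquad
\lambda_i^{k+1}=\lambda_i^k+\gamma_k\rho_i(\bar x^k-x_i^k).
\]
\end{description}

\subsection{Comments}

Each round calls every LP or proximal agent once and every primal or dual agent twice. No cost values are needed, and the consensus plan need not be feasible for any agent. The breakpoints are the same for all variables up to translation. Section~\ref{sec:lower} shows that, for $p\ge2$ and in the range stated there, adapting them to each variable gains at most a constant factor in the worst case.

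\section{Convergence}

\subsection{Overview of Results}

One inequality describes the progress of a round. A constant scale $\eps_k$ turns it into a sublinear rate, and a geometrically decreasing scale turns it into a linear rate.

\subsection{Preliminaries and Assumptions}

\begin{assumption}\label{ass}
A solution $w^*=(z^*,\lambda^*)$ exists. Primal agents have $\rho_i\ge2\beta_i$, and dual agents have $\rho_i\le\mu_i/2$.
\end{assumption}

We measure states in the norm $\|w\|_\rho^2=\rho\|z\|^2+\sum_i\|\lambda_i\|^2/\rho_i$. For a state $\tilde w=(\tilde z,\tilde\lambda)$ define
\[
G_k(\tilde w)=\sum_i(s_i^k-\tilde\lambda_i)^T(x_i^k-\tilde z).
\]
In rounds with a certificate, any term multiplied by $\gamma_k$ is read as zero.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass}, $S_k\ge0$ in every round without a certificate. In every round, and for every state $\tilde w$ with $\tilde z\in\bigcap_i\dom g_i$,
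\begin{equation}\label{eq:main}
\|w^{k+1}-\tilde w\|_\rho^2\le\|w^k-\tilde w\|_\rho^2-2\gamma_k\bigl(G_k(\tilde w)-\eps_k\bigr)-\frac{\eps_k}{T+1}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Sublinear Convergence}

For plans $\mathbf x=(x_i)_i$ with weighted mean $\bar x=\sum_i\rho_ix_i/\rho$, define the Lagrangian gap and the disagreement by
\[
\operatorname{gap}(\mathbf x)=\sum_i\bigl[g_i(x_i)-g_i(z^*)-(\lambda_i^*)^T(x_i-z^*)\bigr],\qquad
\operatorname{dis}(\mathbf x)=\Bigl(\sum_i\rho_i\|x_i-\bar x\|^2\Bigr)^{1/2}.
\]
Both are nonnegative. The absolute error in total cost is at most $\operatorname{gap}(\mathbf x)+\|(0,\lambda^*)\|_\rho\operatorname{dis}(\mathbf x)$.

\begin{theorem}[Ergodic Sublinear Convergence]\label{thm:sub}
Let Assumption~\ref{ass} hold, and let $R>0$ satisfy $\|w^0-w^*\|_\rho\le R$. Run $K$ rounds with $\eps_k=4(T+1)R^2/K$. Then $\sum_k\gamma_k>0$, and the averages $\hat x_i=\sum_k\gamma_kx_i^k/\sum_k\gamma_k$ satisfy
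\[
\operatorname{gap}(\hat{\mathbf x})+R\operatorname{dis}(\hat{\mathbf x})\le\frac{4(T+1)R^2}{K}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sub}.\end{proof}

\subsection{Linear Convergence}

\begin{theorem}[Linear Convergence]\label{thm:lin}
Let Assumption~\ref{ass} hold with $|\mathcal M|\ge2$. Suppose that agent $0$ is the only LP agent, and that every other $g_i$ is $\mu_i$-strongly convex with a $\beta_i$-Lipschitz gradient. Put
\[
\rho_0=\sum_{i\ne0}\rho_i,\qquad
\omega=\min_{i\ne0}\min\Bigl\{\frac{\mu_i}{\rho_i},\frac{\rho_i}{\beta_i}\Bigr\},\qquad
R_k^2=R_0^2\Bigl(1-\frac{\omega}{60(T+1)}\Bigr)^k,
\]
where $R_0>0$ satisfies $\|w^0-w^*\|_\rho\le R_0$. With $\eps_k=\omega R_k^2/30$, we have $\|w^k-w^*\|_\rho\le R_k$ for all $k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

If the other agents are proximal, the choice $\rho_i=\sqrt{\mu_i\beta_i}$ gives $1/\omega=\max_{i\ne0}\sqrt{\beta_i/\mu_i}$.

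\section{Lower Bounds}\label{sec:lower}

\subsection{Overview of Results}

We now take an LP agent $0$ and one other agent $1$. In each round a deterministic coordinator calls each agent once, in either order. It may send agent $0$ any $p$-penalty, and may use any of the primal, dual, and proximal interfaces of agent $1$. Its memory and computation are unrestricted, and it must succeed for all valid answers. Put
\[
\tau=n^{1/\max\{2p,\,3\}},
\]
so that $\tau=T$ when $p\ge2$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $p\ge1$, $\tau\ge C$, $\kappa\ge1$, $R>0$, and $1\le K\le n^{1/3}/400$. For every deterministic $K$-round coordinator there are a polytope $X$, a matrix $I\preceq Q\preceq\kappa I$, and valid answers with the following property. If $g_0$ is the indicator of $X$ and $g_1(x)=\frac12x^TQx$, then $(z^*)^TQz^*\le R^2$, while the output $\hat z$ of the coordinator satisfies
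\[
\|\hat z-z^*\|\ge\frac R{\sqrt2}\exp\Bigl(-\frac{CK}{\tau\sqrt\kappa}\Bigr).
\]
Certificates are returned only for infeasible queries.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

To compare the bounds, consider all instances in which $g_1$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, $\|z^*\|\le R$, and $\|\nabla g_1(z^*)\|\le\sqrt\kappa R$. Let $K^*$ be the least number of rounds in which a deterministic coordinator guarantees $\|\hat z-z^*\|\le\delta R$ on this class.

\begin{corollary}[Optimality of the Staircase Protocol]\label{cor:opt}
Let $\tau\ge C$ and $0<\delta\le1/2$. Then
\[
c\min\bigl\{n^{1/(2p)}\sqrt\kappa\log(1/\delta),\ n^{1/3}\bigr\}\ \le\ K^*\ \le\ C\,n^{1/(2p)}\sqrt\kappa\log(1/\delta).
\]
Moreover, if $p\ge2$ and $T\le K\le n^{1/3}/400$, no deterministic $K$-round coordinator guarantees $\operatorname{gap}(\hat{\mathbf x})\le cTR^2/K$ for all two-agent instances and weights satisfying the hypotheses of Theorem~\ref{thm:sub}.
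\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsection{Geometry of Piecewise-Linear Penalties}

The proof has two ingredients. The first says that a sublevel set of a $p$-penalty is far from a Euclidean ball, even after constraining and projecting out a few directions. This robustness is needed because the coordinator can exploit the directions revealed by earlier answers.

\begin{proposition}[Distortion]\label{prop:dist}
Let $H\subset\R^n$ have codimension at most $n^{1/3}/40-1$. Let $Z\subset H^\perp$ be compact and convex, $\phi$ a $p$-penalty, $a\in\R$, and $Y=\{x\in Z+H:\phi(x)\le a\}$. If
\[
rB_H\subset\Pi_HY\subset r'B_H\qquad\text{with }0<r\le r'<\infty,
\]
then $r'/r\ge c_1\tau$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:dist}.\end{proof}

The second converts distortion into an unhelpful answer. Here $P$ is the hull of the vertices revealed so far, and all future vertices will lie in $b+H$. The adversary shifts $b$ slightly and reveals at most one distant vertex.

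\begin{proposition}[One Adversary Step]\label{prop:step}
Let $\tau\ge128/c_1$ and $J=c_1\tau/32$. Let $H$ have codimension at most $n^{1/3}/40-3$, let $b\in H^\perp$, and let $P\subset H^\perp$ be a nonempty polytope. For every $p$-penalty $\phi$ there are $\sigma\in H$ with $\|\sigma\|\le4$ and a polytope $P'$ such that
\[
\min_{P'}\phi=\min_{\conv(P',\,b+\sigma)}\phi ,
\]
where both sides may be $+\infty$. Either $P'=P$, or $P'=\conv(P,b+\sigma+u)$ with $u\in H$, $u\perp\sigma$, and $\|u\|\ge J$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

\section{Practical Considerations}

\subsection{Choice of the Scale}

The schedules above need a bound on the initial distance. When all costs are piecewise linear-quadratic and Assumption~\ref{ass} holds, linear convergence is available without one. Use this rule: if there is no certificate and $S_k<2\eps_k$, keep the state and halve the scale; otherwise update the state and keep the scale.

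Since $G_k(w^*)\ge0$, inequality \eqref{eq:main} shows that each update lowers the squared distance to every solution by at least $\eps_k/(3(T+1))$. Hence every stage of constant scale ends. At a halving, \eqref{eq:res} bounds the squared residual of the optimality conditions by $9(T+1)\eps_k$. The map from residuals $(d_i,t_i)_i$ to states with $\lambda_i-t_i\in\partial g_i(z+d_i)$ is polyhedral, and polyhedral maps are locally upper Lipschitz \cite{robinson}. So once $\eps_k$ is small, the squared distance to the solution set at a halving is at most $9\chi(T+1)\eps_k$, for a constant $\chi$ depending on the instance. The next stage then has at most $54\chi(T+1)^2$ updates, and the distance decreases linearly.

\subsection{Choice of the Number of Pieces}

The factor $T$ falls quickly with $p$, and $T\le2$ once $p\ge\log_4N$. Further pieces improve our bounds by at most a constant. The lower bound counts calls in the worst case, and does not account for warm starts or for special structure in a given LP.

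\section{Example: Emulating a Proximal Agent}

To use an LP agent inside an existing proximal algorithm, one must compute $z^*=\arg\min_xg(x)+\frac12\|x-y\|^2$. For this task there is a simpler iteration with better constants. Let $T=n^{1/(2p)}$, and suppose that $\|z-z^*\|^2\le\eps$. Submit
\[
\phi(x)=(z-y)^Tx+\sum_jh_\eps(x_j-z_j).
\]
Given a certificate $\nu$, set $z^+=z+\sqrt{\eps/(T+1)}\,\nu$. Given a plan $(x,s)$, put $d=x-z$, $t=y-z-s$, and $S=d^Tt$, and set
\[
z^+=z+\gamma(d+t),\qquad\gamma=\frac{\eps}{(T+1)(\eps+S)}.
\]

\begin{proposition}\label{prop:emul}
In both cases, $\|z^+-z^*\|^2\le\eps\,(1-1/(T+1))$. Hence $\lceil2(n^{1/(2p)}+1)\ln(1/\delta)\rceil$ calls reduce a known bound on the distance to $z^*$ by the factor $\delta$.
\end{proposition}
\begin{proof}
Let $e=z^*-z$. A certificate gives $\nu^Te\ge a_p\|\nu\|_1\ge\sqrt{\eps/(T+1)}$, and the claim follows. For a plan, monotonicity of $\partial g$ gives $(d-e)^T(e-t)\ge0$, that is, $e^T(d+t)\ge\|e\|^2+S$. Lemma~\ref{lem:stair} gives $\|d+t\|^2\le(T+1)(\eps+S)^2/\eps$. Since $\gamma\le1/2$,
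\[
\|z^+-z^*\|^2\le(1-2\gamma)\eps-2\gamma S+\gamma(\eps+S)=\eps-\frac{\eps}{T+1}.\qedhere
\]
\end{proof}

\begin{table}[ht]
\centering
\caption{Calls that suffice to halve the distance bound when $n=10^6$, by Proposition~\ref{prop:emul}.}
\begin{tabular}{lccccc}
\toprule
Pieces per variable & 1 & 2 & 3 & 5 & 10\\
\midrule
LP solves & 1388 & 46 & 16 & 7 & 5\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A linear program can take part in consensus planning without a quadratic term. With $p$ pieces per shared variable, a factor of order $n^{1/(2p)}$ in the number of rounds suffices. For $p\ge2$ this factor is unavoidable for deterministic coordinators in high dimension. The exponent for $p=1$, the power of randomized coordinators, and the complexity without reduced costs remain open. Mixed-integer agents are not covered by these results.

\appendix

\section{Proofs of the Upper Bounds}

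\subsection{Proof of Lemma~\ref{lem:stair}}\label{app:stair}

Put $a_{\pm(p+1)}=\pm\infty$. At each point of the graph of $\partial h_\eps$, one coordinate equals some $a_l$ with $|l|\le p$, and the other lies in $[a_{l-1},a_{l+1}]$. Hence $u_jv_j\ge0$, and $|u_j|,|v_j|$ lie in a common interval $[a_l,a_{l+1}]$ with $0\le l\le p$. Let $m\le M$ be these two magnitudes.
\begin{itemize}
\item If $l=0$, then $M^2\le a_1^2=T\eps/N$.
\item If $0<l<p$, then $M\le Tm$, so $M^2\le Tu_jv_j$.
\item If $l=p$, then $M^2\le(u_jv_j/a_p)^2=T(u_jv_j)^2/\eps$.
\end{itemize}
Also $m^2\le u_jv_j$. Thus $u_j^2+v_j^2\le T\bigl(\eps/N+2u_jv_j+(u_jv_j)^2/\eps\bigr)$. Sum over $j$ and use $\sum_j(u_jv_j)^2\le(u^Tv)^2$.

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Drop the index $k$. If agent $i$ returns a certificate, then
\[
\nu^T(\tilde z-z)\ge a_p\|\nu\|_1/\sqrt{\rho_i}\ge\ell:=\sqrt{\eps/((T+1)\rho)}.
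\]
The step $\ell\nu$ therefore lowers $\rho\|z-\tilde z\|^2$ by at least $\rho\ell^2$, which is \eqref{eq:main}.

Otherwise put $d_i=x_i-z$, $t_i=\lambda_i-s_i$, $u_i=\sqrt{\rho_i}\,d_i$, and $v_i=t_i/\sqrt{\rho_i}$. A proximal agent has $u_i=v_i$. A primal agent has $\|t_i-\rho_id_i\|\le\beta_i\|d_i\|$, so $\|u_i-v_i\|\le\frac12\|u_i\|$. A dual agent has $\|t_i-\rho_id_i\|\le\rho_i\|t_i\|/\mu_i$, so $\|u_i-v_i\|\le\frac12\|v_i\|$. In all three cases $\|u_i-v_i\|^2\le\frac12u_i^Tv_i$, and hence
\begin{equation}\label{eq:regular}
\rho_i\|d_i\|^2+\|t_i\|^2/\rho_i\le\tfrac52\,d_i^Tt_i\qquad(i\notin\mathcal L).
\end{equation}
Apply Lemma~\ref{lem:stair} to the concatenated vectors of the LP agents and add \eqref{eq:regular}. Since $2(T+1)\ge5/2$, we get $S\ge0$ and
\begin{equation}\label{eq:res}
\sum_i\bigl(\rho_i\|d_i\|^2+\|t_i\|^2/\rho_i\bigr)\le(T+1)(\eps+S)^2/\eps=(\eps+S)/\gamma .
\end{equation}
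The update is $w^+=w-\gamma q$, where $q=\bigl(-\sum_it_i/\rho,\ (\rho_i(d_i-\bar d))_i\bigr)$ and $\bar d=\bar x-z$. By Cauchy--Schwarz and the minimizing property of the weighted mean, $\|q\|_\rho^2$ is at most the left side of \eqref{eq:res}. Since $\sum_i(\lambda_i-\tilde\lambda_i)=0$,
\[
G(\tilde w)=\sum_i(\lambda_i-\tilde\lambda_i-t_i)^T(z-\tilde z+d_i)=\langle q,w-\tilde w\rangle_\rho-S .
\]
Therefore
\begin{equation}\label{eq:alt}
\|w^+-\tilde w\|_\rho^2\le\|w-\tilde w\|_\rho^2-2\gamma G(\tilde w)+\gamma(\eps-S).
\end{equation}
Finally, $\gamma(\eps-S)=2\gamma\eps-\eps/(T+1)$.

\subsection{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

Write $\eps$ for the common scale. Summing \eqref{eq:main} gives
\[
2\sum_k\gamma_k\bigl(G_k(\tilde w)-\eps\bigr)\le\|w^0-\tilde w\|_\rho^2-4R^2 .
\]
The right side is negative for $\tilde w=w^*$, so some $\gamma_k$ is positive. It is nonpositive for every state $\tilde w=(z^*,\tilde\lambda)$ within distance $R$ of $w^*$. For such a state, convexity gives $G_k(\tilde w)\ge\sum_i[g_i(x_i^k)-g_i(z^*)-\tilde\lambda_i^Tx_i^k]$. Jensen's inequality then yields
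\[
\operatorname{gap}(\hat{\mathbf x})-\sum_i(\tilde\lambda_i-\lambda_i^*)^T\hat x_i\le\eps .
\]
If $\operatorname{dis}(\hat{\mathbf x})=0$, take $\tilde\lambda=\lambda^*$. Otherwise take $\tilde\lambda_i=\lambda_i^*-R\rho_i(\hat x_i-\bar x)/\operatorname{dis}(\hat{\mathbf x})$, where $\bar x$ is the weighted mean of the $\hat x_i$.

\subsection{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

Suppose that $\Delta:=\|w^k-w^*\|_\rho^2\le R_k^2$, and note that $R_{k+1}^2=R_k^2-\eps_k/(2(T+1))$. A round with a certificate is covered by \eqref{eq:main}. In any other round, drop the index $k$ and put
\[
U=\sum_{i\ne0}\bigl(\rho_i\|x_i-z^*\|^2+\|s_i-\lambda_i^*\|^2/\rho_i\bigr).
\]
Monotonicity for agent $0$, together with strong monotonicity and cocoercivity for the others, gives $G(w^*)\ge\omega U/2$. The prices sum to zero and $\rho_0=\sum_{i\ne0}\rho_i$, so by Cauchy--Schwarz and \eqref{eq:regular},
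\[
\Delta\le2\sum_{i\ne0}\bigl(\rho_i\|z-z^*\|^2+\|\lambda_i-\lambda_i^*\|^2/\rho_i\bigr)\le4U+10S .
\]
As $\omega\le1$, this implies $\omega\Delta/20\le2G(w^*)+S/2$. Substituting in \eqref{eq:alt} and using $\omega R_k^2/20=3\eps/2$, we obtain
\[
\|w^{k+1}-w^*\|_\rho^2\le\Bigl(1-\frac{\gamma\omega}{20}\Bigr)\Delta+\gamma\eps-\frac{\gamma S}2\le R_k^2-\frac{\gamma(\eps+S)}2=R_{k+1}^2 .
\]

\section{Proofs of the Lower Bounds}

\subsection{Two Lemmas}

Call a convex function $f:\R\to\R\cup\{+\infty\}$ \emph{admissible} if $f(0)=0$, $f\ge-1$, and:
\begin{itemize}
\item[(a)] $f(q)\le1+\tau^2q^2$ whenever $|q|\le\tau^{-1/2}$;
\item[(b)] some random variable $\xi$ satisfies $\E\xi=0$, $\E\xi^2=1$, $\xi^2\le n$, and $\E f(\xi)\le2$.
\end{itemize}
Property (b) supplies long vectors of small cost. Property (a) lets us correct them to satisfy linear constraints.

\begin{lemma}\label{lem:one}
Let $\psi$ be closed and convex, with compact domain and at most $p$ affine pieces. Suppose that $\psi(0)=0$, $1\in\partial\psi(1)$, and $-1\in\partial\psi(-1)$. Then $0\le\psi^*(0)\le1$, and there are $A,B\ge1$ with $AB=\tau^2$ such that
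\[
q\mapsto\psi(\sqrt A\,q)\qquad\text{and}\qquad q\mapsto\psi^*(\sqrt B\,q)-\psi^*(0)
\]
are both admissible.
\end{lemma}

\begin{proof}
On $[-1,1]$, the function $\psi$ is $1$-Lipschitz and attains its global minimum. Thus $|\psi|\le1$ there, $\psi\ge-1$ everywhere, and $\psi^*(0)=-\min\psi\in[0,1]$.

The graph of $\partial\psi$ is a monotone curve made of at most $2p+1$ horizontal or vertical segments. Consider its two arcs $\{(u,v):u,v\ge1\}$ and $\{(u,v):u,v\le-1\}$. Along each, the product $uv$ increases continuously and strictly from $1$ to $\infty$. For $E\ge1$, let $A(E)$ and $B(E)$ be the maxima of $u/v$ and $v/u$ over the points of both arcs with $uv\le E$. These are continuous in $E$ and lie in $[1,E]$.

No segment meets both arcs, so one arc meets at most $p$ segments. Along a segment, $uv$ grows by the same factor as either $u/v$ or $v/u$. Within $\{uv\le n\}$ this factor is at most $A(n)B(n)$. Hence $n\le(A(n)B(n))^p$, and $A(n)B(n)\ge\tau^2$. Choose $E\in[1,n]$ with $A(E)B(E)=\tau^2$, and put $A=A(E)$, $B=B(E)$. Since $AB\le E^2$, we have $E\ge\tau$.

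For (a), let $u=\sqrt A\,q$, so that $u^2\le A/\tau\le E/B$. If $|u|\le1$, then $\psi(u)\le1$. Otherwise, note that on each arc the point with product $E$ has first coordinate of magnitude at least $\sqrt{E/B}$. So some point $(u,v)$ of an arc has $uv\le E$, and $\psi(u)\le uv\le Bu^2=\tau^2q^2$.

For (b), take a point $(u,v)$ of an arc with $u/v=A$ and $e:=uv\le E$. By reflection we may assume $u,v\ge1$. Let $\xi=\sqrt e$ with probability $1/(1+e)$, and $\xi=-1/\sqrt e$ otherwise. Then $\xi$ has mean $0$ and variance $1$, and $\xi^2\le n$. The two values of $\sqrt A\,\xi$ are $u$ and $-1/v$. Since $\psi(u)\le e$ and $\psi(-1/v)\le1$, we get $\E\psi(\sqrt A\,\xi)\le2$.

The function $\psi^*-\psi^*(0)$ vanishes at $0$, and its subdifferential has the transposed graph. The same verification applies to it with $A$ and $B$ exchanged.
\end{proof}

We use Lewis's theorem \cite{lewis} for $\ell_1$ in the following form. If $b_1,\dots,b_n$ span $\R^k$, there is an invertible matrix $M$ such that, writing $Mb_j=\ell_je_j$ with $\ell_j\ge0$ and $\|e_j\|=1$, we have $\sum_j\ell_je_je_j^T=I_k$. Taking traces gives $\sum_j\ell_j=k$.

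\begin{lemma}\label{lem:long}
Let $f_1,\dots,f_n$ be admissible, let $V\subset\R^n$ have codimension $k\le n^{1/3}/40$, and let $\mathcal I$ be a set of at least $n/2$ indices. Then some $y\in V$ satisfies
\[
\sum_jf_j(y_j)\le n,\qquad\sum_{j\in\mathcal I}y_j^2\ge c_0n .
\]
\end{lemma}

\begin{proof}
Assume first that $k\ge1$, so $n\ge40^3$. By Lewis's theorem, $V=\{y:\sum_j\ell_jy_je_j=0\}$ with $\ell_j,e_j$ as above. The set $\mathcal I'=\{j\in\mathcal I:\ell_j\le4k/n\}$ has size $m\ge n/4$. For $j\in\mathcal I'$ draw independent $\xi_j$ from property (b) of $f_j$, and put $\xi_j=0$ for the other $j$. Define
\[
\zeta=\sum_j\ell_j\xi_je_j,\qquad q_j=e_j^T\zeta .
\]
Then $\sum_j\ell_jq_je_j=\zeta$, so $\xi-q\in V$. Moreover,
\[
\E\|\zeta\|^2=\sum_{i\in\mathcal I'}\ell_i^2\le\frac{4k^2}n,\qquad
\E q_j^2=\sum_{i\in\mathcal I'}\ell_i^2(e_i^Te_j)^2\le\frac{4k}n,\qquad
\E\sum_j\bigl(f_j(\xi_j)+1\bigr)\le3n .
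\]
By Markov's inequality, with probability at least $97/100$,
\begin{equation}\label{eq:events}
\|\zeta\|^2\le400k^2/n,\qquad\|q\|^2\le400k,\qquad\sum_jf_j(\xi_j)\le300n .
\end{equation}
The variable $\|\xi\|^2$ has mean $m$ and variance at most $mn\le4m^2$. By the Paley--Zygmund inequality, $\|\xi\|^2\ge m/2\ge n/8$ with probability at least $1/20$. Fix an outcome for which this and \eqref{eq:events} both hold.

Since $\tau\le n^{1/3}$, we have $q_j^2\le\|\zeta\|^2\le1/\tau$ and $\tau^2\|q\|^2\le10n$. Property (a) gives $\sum_jf_j(-q_j)\le11n$. Also $\|q\|^2\le10n^{1/3}\le n/32$. Put $y=(\xi-q)/320$. Convexity and $f_j(0)=0$ give $\sum_jf_j(y_j)\le311n/320$. The restriction of $y$ to $\mathcal I$ has norm at least $(\sqrt{n/8}-\sqrt{n/32})/320$. This proves the lemma with $c_0=1/(32\cdot320^2)$.

If $k=0$, the same argument applies with $\mathcal I'=\mathcal I$ and $q=0$.
\end{proof}

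\subsection{Proof of Proposition~\ref{prop:dist}}\label{app:dist}

\begin{description}
\item[Removing degeneracy:]
The set $Y$ is nonempty and bounded. Restricting $\phi$ to a cube containing $Y$ changes neither $Y$ nor the bound on the number of pieces. Now enlarge each $\dom\phi_j$ by $\vartheta>0$ at both ends, prolonging the end pieces (or extending by a constant if the domain is a point), and replace $a$ by $a+\vartheta$. The resulting compact sublevel sets decrease to $Y$ as $\vartheta\downarrow0$.

We may therefore assume that $\dom\phi$ is a compact box whose interior meets $Z+H$, that $\phi_{\min}:=\min_{Z+H}\phi<a$, and that $rB_H\subset\Pi_HY\subset2r'B_H$. Put $\eta=(a-\phi_{\min})/(2n)$.

\item[Centering:]
Minimize
\[
\sum_j\Bigl[\tfrac12\phi_j(x_j+w_j)+\tfrac12\phi_j(x_j-w_j)-\eta\log w_j\Bigr]
\]
over $x\in Z+H$ and $w\in(0,\infty)^n$. The objective is closed and convex with bounded domain, and it is continuous at a feasible point. So a minimizer $(x^0,w)$ exists and the subdifferential sum rule applies. It provides $t_j^\pm\in\partial\phi_j(x_j^0\pm w_j)$ such that, with $t^0=(t^++t^-)/2$,
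\[
\tfrac12(t_j^+-t_j^-)=\eta/w_j,\qquad(t^0)^T(x-x^0)\ge0\quad\text{for all }x\in Z+H .
\]
In particular $t^0\perp H$. The functions
\[
\psi_j(u)=\bigl[\phi_j(x_j^0+w_ju)-\phi_j(x_j^0)-t_j^0w_ju\bigr]/\eta
\]
satisfy the hypotheses of Lemma~\ref{lem:one}. Write $\Psi(d)=\sum_j\psi_j(d_j/w_j)$. For $x\in Z+H$,
\[
\phi(x)\ge\phi(x^0)+\eta\Psi(x-x^0),
\]
with equality if $x-x^0\in H$. Since $\Psi\ge-n$, we have $\phi_{\min}\le\phi(x^0)\le\phi_{\min}+n\eta$. Consequently,
\begin{align}
d\in H\text{ and }\Psi(d)\le n\ &\Longrightarrow\ x^0+d\in Y,\label{eq:in}\\
x\in Y\ &\Longrightarrow\ \Psi(x-x^0)\le2n.\label{eq:out}
\end{align}

\item[A long direction and a thin direction:]
Take $A_j,B_j$ from Lemma~\ref{lem:one}. Put $s_j=w_j\sqrt{A_j}$ and $s_j'=\sqrt{B_j}/w_j$, so that $s_js_j'=\tau$. Let $s$ be a median of the $s_j$. At least $n/2$ indices have $s_j\ge s$, and at least $n/2$ have $s_j'\ge\tau/s$.

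The subspace $H'=H\cap(x^0)^\perp$ has codimension at most $n^{1/3}/40$. Apply Lemma~\ref{lem:long} to the two admissible families from Lemma~\ref{lem:one}, with these two index sets and the subspaces $\{y:(s_jy_j)_j\in H'\}$ and $\{y:(s_j'y_j)_j\in H'\}$. After rescaling coordinates, we obtain $d,d'\in H'$ with
\begin{align*}
\Psi(d)&\le n,&\|d\|&\ge s\sqrt{c_0n},\\
\sum_j\psi_j^*(w_jd_j')&\le n+\sum_j\psi_j^*(0)\le2n,&\|d'\|&\ge(\tau/s)\sqrt{c_0n}.
\end{align*}
By \eqref{eq:in} and $d\perp x^0$, we have $\|d\|\le\|\Pi_H(x^0+d)\|\le2r'$. By \eqref{eq:out} and the Fenchel--Young inequality, every $x\in Y$ satisfies
\[
(d')^Tx=(d')^T(x-x^0)\le\Psi(x-x^0)+\sum_j\psi_j^*(w_jd_j')\le4n .
\]
Since $d'\in H$ and $\Pi_HY\supset rB_H$, this gives $r\|d'\|\le4n$. Hence $c_0n\tau\le\|d\|\|d'\|\le8nr'/r$, which proves the proposition with $c_1=c_0/8$.
\end{description}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

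For $y\in H$, let $F(y)$ be the minimum of $\phi$ over $\conv(P,b+y)$. Then $F\le\min_P\phi$.

\begin{description}
\item[Quasiconvexity:]
Given a real level $a<\min_P\phi$, call $(\alpha,y)\in[0,1]\times H$ \emph{feasible} if
\[
\phi\bigl((1-\alpha)\pi+\alpha(b+y)\bigr)\le a\quad\text{for some }\pi\in P .
\]
This forces $\alpha>0$. If $(\alpha_1,y_1)$ and $(\alpha_2,y_2)$ are feasible and $\theta\in[0,1]$, then
\begin{equation}\label{eq:mix}
\bigl(\alpha,\ \theta y_1+(1-\theta)y_2\bigr)\text{ is feasible, where }\frac1\alpha=\frac\theta{\alpha_1}+\frac{1-\theta}{\alpha_2}.
\end{equation}
To see this, average the two witnessing points with weights $\alpha\theta/\alpha_1$ and $\alpha(1-\theta)/\alpha_2$. Hence all sublevel sets of $F$ are convex.

\item[Choice of level:]
From now on let $a=\sup_{B_H}F$, possibly $+\infty$. The ball $2B_H$ contains a polytope that contains $B_H$. By quasiconvexity, one of its vertices $y'$ has $F(y')\ge a$. If $a=\min_P\phi$, take $\sigma=y'$ and $P'=P$, and we are done.

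Otherwise $a<\min_P\phi$, so $a$ is finite. Separating $y'$ from the convex set $\{F<a\}$ gives a unit vector $e\in H$ such that
\begin{equation}\label{eq:half}
F(y)\ge a\quad\text{for all }y\in H\text{ with }e^Ty>2 .
\end{equation}
If that set is empty, any unit $e\in H$ will do.

\item[A distant point at the same level:]
Let $H_1=H\cap e^\perp$ and $D=\sup\{\|y\|:y\in H_1,\ F(y)\le a\}$. We claim that $D\ge c_1\tau/4$, and may assume $D<\infty$.

The feasible pairs with $y\in B_{H_1}$ form a nonempty compact set. Let $(\alpha_0,y_0)$ minimize $\alpha$ on it, with witnessing point $x_0$. Then $\alpha_0>0$. Define
\[
Z_0=\bigl\{(1-\alpha)\pi+\alpha b:\pi\in P,\ 0\le\alpha\le\min\{1,2\alpha_0\}\bigr\},\qquad
Y=\{x\in Z_0+H_1:\phi(x)\le a\}.
\]
The set $Z_0$ is a polytope in $H^\perp$. Consider $x=(1-\alpha)\pi+\alpha b+d\in Y$ with $d\in H_1$. If $\alpha>0$, then $(\alpha,d/\alpha)$ is feasible, so $\|d\|\le\alpha D$. If $\alpha=0$, apply this bound to $(1-\theta)x+\theta x_0$ and let $\theta\downarrow0$ to get $d=0$. In both cases $\|d\|\le2\alpha_0D$.

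Put $H_2=H_1\cap y_0^\perp$ and $Z=Z_0+\{d\in\R y_0:\|d\|\le2\alpha_0D\}$. Then $Z\subset H_2^\perp$ is compact and convex, and $Y=\{x\in Z+H_2:\phi(x)\le a\}$.

For each unit $y\in H_2$, some pair $(\alpha,y)$ is feasible, and $\alpha\ge\alpha_0$. By \eqref{eq:mix}, the pair $(\alpha',(y+y_0)/2)$ is feasible for some $\alpha'\in[\alpha_0,2\alpha_0]$. Its witnessing point lies in $Y$ and projects to $\alpha'y/2$ on $H_2$. By convexity,
\[
\tfrac12\alpha_0B_{H_2}\subset\Pi_{H_2}Y\subset2\alpha_0D\,B_{H_2}.
\]
Proposition~\ref{prop:dist} now proves the claim. Choose $y_1\in H_1$ with $F(y_1)\le a$ and $\|y_1\|\ge c_1\tau/8\ge16$.

\item[The new vertex:]
Write $y(\theta)=(1-\theta)4e+\theta y_1$. The minimum of $\phi$ over $\conv(P,b+4e,b+y_1)$ is attained, and it equals $F(y(\theta))$ for some $\theta\in[0,1]$. If $\theta<1/2$, then \eqref{eq:half} gives $F(y(\theta))\ge a\ge F(y_1)$, and we may replace $\theta$ by $1$. So assume $\theta\ge1/2$.

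The point of this line nearest to the origin is $\sigma=y(\theta_0)$, where $\theta_0=16/(16+\|y_1\|^2)<1/2$. It has $\|\sigma\|\le4$. The vector $u=y(\theta)-\sigma$ is orthogonal to $\sigma$, and
\[
\|u\|\ge\|y_1\|/2-4\ge\|y_1\|/4\ge J .
\]
Put $P'=\conv(P,b+y(\theta))$. Then $P'\subset\conv(P',b+\sigma)\subset\conv(P,b+4e,b+y_1)$. The minimum of $\phi$ is the same on the first and last of these sets, and hence on all three.
\end{description}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The class of $p$-penalties is invariant under rescaling, so it suffices to treat $R^2=32m$, where $m=K+1$.

\begin{description}
\item[The adversary:]
Choose $u_0$ with $\|u_0\|=J$, and put $\sigma_0=0$. Start with $P=\{u_0\}$, $b=0$, and $H=u_0^\perp$. We keep $P$ and $b$ in $H^\perp$. At any time, let $Q=I+(\kappa-1)\Pi_U$, where $U$ is the span of the vectors $u_i$ created so far.

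On a call to agent $1$, intersect $H$ with the orthogonal complement of the input plan and price, and answer using the current $Q$. Every later $u_i$ lies in $H$. So the final $Q$ agrees with the current one on $H^\perp$, which is invariant under both. The answer, whether $Qz$, $Q^{-1}\lambda$, or $(Q+\rho I)^{-1}(\lambda+\rho z)$, therefore remains correct.

On the $i$th call to agent $0$, apply Proposition~\ref{prop:step} to obtain $\sigma_i$, $P'$, and possibly $u_i$. Let $X'=\conv(P',b+\sigma_i)$.
\begin{itemize}
\item If $\min_{X'}\phi$ is finite, choose a minimizer $x\in P'$. The polyhedral sum rule gives a vector $s$ normal to $X'$ at $x$ with $-s\in\partial\phi(x)$. Return $(x,s)$.
\item Otherwise return a unit vector $s$ that strictly separates the compact set $X'$ from the closed set $\dom\phi$, oriented as in Definition~\ref{def:lp}.
\end{itemize}
Replace $P$ by $P'$, $b$ by $b+\sigma_i$, and $H$ by $H\cap\{s,\sigma_i,u_i\}^\perp$. Since $s$ is orthogonal to the new $H$, the answer is valid for every polytope $X$ with $P'\subset X\subset X'+H$. All later vertices lie in $b+H\subset X'+H$.

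The codimension of $H$ never exceeds $1+5K\le n^{1/3}/40-3$, so every step is legitimate. At the end, choose $h\in H$ with $\|h\|^2=16m$. Both polytopes $X_\pm=\conv(P,b\pm h)$ are consistent with all the answers, so the coordinator gives the same output on both.

\item[The two solutions:]
The vectors $\sigma_i$, $u_i$, and $h$ are mutually orthogonal, with $Q\sigma_i=\sigma_i$, $Qh=h$, and $Qu_i=\kappa u_i$. Define $X_m=\{h\}$ for $X_+$ and $X_m=\{-h\}$ for $X_-$. For $i=K,\dots,0$, put
\[
X_i=\sigma_i+\conv(u_i,X_{i+1}),
\]
or $X_i=\sigma_i+X_{i+1}$ if step $i$ created no vertex. Then $X_0=X_\pm$.

Let $\pi_i$ minimize $x^TQx$ on $X_i$, with value $V_i$, and put $U_i=\kappa\|u_i\|^2\ge\kappa J^2$. By orthogonality,
\[
\pi_i=\sigma_i+(1-\theta_i)u_i+\theta_i\pi_{i+1},\qquad
\theta_i=\frac{U_i}{U_i+V_{i+1}},\qquad
V_i=\|\sigma_i\|^2+V_{i+1}-\frac{V_{i+1}^2}{U_i+V_{i+1}}.
\]
For a step without a vertex, $\theta_i=1$ and the last fraction is absent. The numbers $\theta_i$ and $V_i$ do not depend on the sign of $h$. Summing the recursion gives
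\[
V_0+\sum_i\frac{V_{i+1}^2}{U_i+V_{i+1}}=\|h\|^2+\sum_i\|\sigma_i\|^2\le32m=R^2 .
\]
In particular, both solutions $z_\pm^*=\pi_0$ satisfy the required bound.

Apply $\log(1+q)\le q/\sqrt{1+q}$ with $q=V_{i+1}/U_i$. The $i$th fraction is then at least $\kappa J^2\log^2(1/\theta_i)$. By Cauchy--Schwarz,
\[
\sum_i\log(1/\theta_i)\le\frac{\sqrt{32}\,m}{J\sqrt\kappa}\le\frac{12K}{J\sqrt\kappa}.
\]
Finally, $z_+^*-z_-^*=2h\prod_i\theta_i$ and $\|h\|=R/\sqrt2$. On one of the two instances, the error is therefore at least $(R/\sqrt2)\exp(-12K/(J\sqrt\kappa))$. Since $J=c_1\tau/32$, the theorem follows.
\end{description}

\subsection{Proof of Corollary~\ref{cor:opt}}\label{app:cor}

Use the proximal interface of agent $1$, with $\rho_0=\rho_1=\sqrt\kappa$ and $w^0=0$. Every instance in the class defining $K^*$ has
\[
\|w^*\|_\rho^2=2\sqrt\kappa\,\|z^*\|^2+2\|\nabla g_1(z^*)\|^2/\sqrt\kappa\le4\sqrt\kappa R^2 .
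\]
Theorem~\ref{thm:lin} with $\omega=1/\sqrt\kappa$ gives $\|z^k-z^*\|^2\le2R^2\exp\bigl(-k/(60(T+1)\sqrt\kappa)\bigr)$, which proves the upper bound.

The instances of Theorem~\ref{thm:lower} belong to the class, because $\|z\|^2\le z^TQz$ and $\|Qz\|^2\le\kappa z^TQz$. Also $K^*\ge1$, as one sees by taking $Q=I$ and $X=\{\pm h\}$, for either sign, with $\|h\|=R$. So either $K^*>n^{1/3}/400$, or
\[
\frac{CK^*}{\tau\sqrt\kappa}\ge\log\frac1{\sqrt2\,\delta}\ge\frac12\log\frac1\delta .
\]
This gives the lower bound both for $p\ge2$, where $\tau=n^{1/(2p)}$, and for $p=1$, where $\tau=n^{1/3}$.

For the last claim, take $\kappa=(K/T)^2$ with the same weights and starting state. Apply Theorem~\ref{thm:lower} to the output $\hat x_1$, with radius $\tilde R$ given by $4\sqrt\kappa\tilde R^2=R^2$. Then $\|w^0-w^*\|_\rho\le R$, and strong convexity of $g_1$ gives
\[
\operatorname{gap}(\hat{\mathbf x})\ge\tfrac12\|\hat x_1-z^*\|^2\ge\tfrac14e^{-2C}\tilde R^2=\frac{e^{-2C}}{16}\cdot\frac{TR^2}{K}.
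\]

\end{document}
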